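\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\f}{\mathsf{f}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\var}{\mathsf{v}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dil}{\operatorname{dil}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\dec}{\mathsf{dec}}

\title{An equivalence between benign landscapes\\ and nuclear norm relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

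\begin{document}
\maketitle

\begin{abstract}
A low-rank matrix can be recovered either by minimizing the nuclear norm, or by local search over a factorization with no spurious second-order stationary points. We show that these two phenomena occur together for every set of signals. If any smooth model with $d$ parameters, with any regularizer, has no spurious approximate second-order stationary points, then the signals admit a nuclear norm relaxation whose size and sample complexity are at most $d$, up to logarithmic factors. We also prove a converse, and thereby determine the number of parameters needed for a benign landscape up to logarithmic factors. A second form of the equivalence covers overparametrized models. It yields unconditional and nearly tight lower bounds on the effective dimension of any benign model: $\min\{s^2,n\}$ for $n\times n$ rank-one matrices with $s$-sparse factors, and $rn^{\lceil k/2\rceil}$ for tensors of order $k$ and low rank $r$.
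\end{abstract}

\section{Introduction}

Let $\M\subseteq\R^N$ be a set of structured signals, and consider the problem
\[
\min_{X\in\M}\f(X).
\]
When $\M$ is nonconvex, two strategies are common. One is to enlarge $\M$ to a tractable convex set, such as a nuclear norm ball \citep{rfp,crpw}. The other is to choose a smooth map $\phi:\R^d\to\R^N$ and a regularizer $\rho$, and run local search on
\begin{equation}\label{eqn:g}
\g(\theta)=\f(\phi(\theta))+\rho(\theta).
\end{equation}
Local search finds approximate second-order stationary points (SOSPs) \citep{jin}. The second strategy therefore succeeds when the landscape is \emph{benign}, meaning that all such points are good solutions.

For matrices of rank $r$, both strategies work. Ha, Liu and Barber \citep{hlb} gave a general explanation for the second one. For $\phi(A,B)=AB^\top$, second-order stationarity bounds the \emph{spectral norm} of $\nabla\f$, and this makes every SOSP a fixed point of projected gradient descent. The spectral norm is dual to the nuclear norm, so the same quantity controls both strategies.

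One may suspect that this is an accident of the bilinear map $AB^\top$. Perhaps a deeper architecture or a better regularizer could be benign for signals, such as low-rank tensors, for which no comparably good relaxation is known. In this paper we show that it is no accident.

\subsection{Comparing nonconvex and convex approaches}

Informally, our main result is the following.
\begin{quote}
A set of signals has a benign model with about $d$ parameters if and only if it has a nuclear norm relaxation whose size and squared Gaussian width are at most about $d$.
\end{quote}
No algebraic structure or symmetry is assumed for the signals or for the model. The relaxation is extracted from the derivatives of $\g$ at a single point, obtained by fitting the model to pure noise. From this equivalence we derive two groups of results:
\begin{itemize}
\item In Section~\ref{sec:rec}, we turn landscape guarantees into sample complexity guarantees for a convex program. We also treat models that are benign only for noiseless, well-conditioned objectives.
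\item In Section~\ref{sec:appl}, we find the cost of a benign landscape for sparse and low-rank matrices and tensors. The lower bounds use no complexity assumption, and they persist under polynomial overparametrization.
\end{itemize}

\subsection{Notation}

We write $\norm{\cdot}_2$ for the Euclidean norm of a vector, matrix or tensor, and $\norm{\cdot}$ and $\norm{\cdot}_*$ for the spectral and nuclear norms. The space of symmetric $D\times D$ matrices is $\Sym^D$, and $\Proj_F$ is the orthogonal projection to a subspace $F$. For a matrix or column vector $X$, let
$\dil(X)=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$, which has extreme eigenvalues $\pm\norm{X}$. The vector $W$ is standard Gaussian in $\R^N$. The letters $C,c$ denote positive absolute constants, which may change from line to line. Throughout, $\M$ is a nonempty subset of the Euclidean unit ball of $\R^N$.

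\section{Main result}\label{sec:main}

\subsection{Preliminaries: models and relaxations}

\subsubsection{Benign models}

A \emph{model} with $d$ parameters consists of $C^3$ maps $\phi:\R^d\to\R^N$ and $\rho:\R^d\to\R$, together with a tolerance $\epsilon\in(0,1]$. Given a twice-differentiable objective $\f$, a point $\theta$ is an \emph{$\epsilon$-SOSP} of \eqref{eqn:g} if
\[
\norm{\nabla\g(\theta)}_2\le\epsilon\quad\text{and}\quad\nabla^2\g(\theta)\succeq-\epsilon\I .
\]
The model is \emph{benign for $\M$ with slack $\tau$}, over a class of objectives, if for every $\f$ in the class, every $\epsilon$-SOSP satisfies
\begin{equation}\label{eqn:benign}
\f(\phi(\theta))\le\inf_{Y\in\M}\f(Y)+\tau .
\end{equation}
This is the restricted optimality property of \citep{hlb}, with an additive error. The output $\phi(\theta)$ need not lie in $\M$.

The simplest objectives are the least squares functions
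\[
\f_Z(X)=\tfrac12\norm{X-Z}_2^2,\qquad Z\in\R^N,
\]
and we write $\g_Z$ for the corresponding function \eqref{eqn:g}. By \emph{benign for $\M$}, without further qualification, we mean benign over these objectives with slack $1$. For comparison, \citep[Theorem 1]{hlb} shows that every exact SOSP of $\f_Z(AB^\top)$ is a best rank-$r$ approximation of $Z$, which is \eqref{eqn:benign} with slack $0$.

To count parameters meaningfully, we also record how accurately they must be stored. A model has \emph{precision} $b\ge1$ if $\epsilon\ge e^{-b}$ and there is a radius $R\le e^b$ such that, whenever $\norm{Z}_2\le2\sqrt N$:
\begin{itemize}
\item $\g_Z$ has a global minimizer in the ball $\norm{\theta}_2\le R$;
\item the first three derivatives of $\g_Z$ have operator norm at most $e^b$ on the ball $\norm{\theta}_2\le R+1$.
\end{itemize}
Thus polynomial smoothness bounds and an inverse polynomial tolerance give $b=O(\log N)$.

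\subsubsection{Nuclear norm relaxations}

A linear map $L:\R^N\to\Sym^D$ has adjoint $L^*(S)=(\inner{L(e_i)}{S})_{i\le N}$. Define
\[
\K_L=\{L^*(S):S\in\R^{D\times D},\ \norm{S}_*\le1\}.
\]
We call $L$ a \emph{relaxation} of $\M$ if $\M\subseteq\K_L$. The support function of $\K_L$ is $V\mapsto\norm{L(V)}$, so this is equivalent to
\begin{equation}\label{eqn:dual}
\inner{V}{Y}\le\norm{L(V)}\quad\text{for all }V\in\R^N,\ Y\in\M .
\end{equation}
The \emph{size} of $L$ is $D$, and its \emph{variance} is
\[
\var(L)=\norm{\E L(W)^2}=\Big\|\sum_{i=1}^NL(e_i)^2\Big\| .
\]
The size governs the cost of optimizing over $\K_L$. The variance governs the statistical cost, since it bounds the Gaussian width \citep[Theorem 4.1.1]{tropp}:
\begin{equation}\label{eqn:width}
\E\sup_{X\in\K_L}\inner{W}{X}=\E\norm{L(W)}\le\sqrt{2\var(L)\log(2D)} .
\end{equation}

We will use a few elementary properties. Any orthonormal basis may replace $(e_i)$ in the definition, so $\var(L\circ\Proj_F)\le\var(L)$. The variance of a block diagonal map is the largest variance of a block. The map $\dil$ on $\R^{p\times q}$ has variance $\max\{p,q\}$. For example, $L=\sqrt r\dil$ relaxes the $n\times n$ matrices of rank at most $r$, with variance $rn$. Likewise $L=\sqrt s\diag$ relaxes the $s$-sparse vectors, with variance $s$.

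\subsection{Characterization of benign landscapes}

\begin{theorem}\label{thm:main}
Let $\M$ be any nonempty subset of the unit ball of $\R^N$.
\begin{enumerate}
\item[(a)] If a model with $d$ parameters and precision $b$ is benign for $\M$, then $\M$ has a relaxation whose size and variance are at most $Cdb$.
\item[(b)] Conversely, suppose $\M$ has a relaxation whose size and variance are at most an integer $D\ge2$. Let $\beta\ge1$, $\tau\in(0,1]$ and $Q=\beta D/\tau$. Then there is a model with at most $CQ\log^5Q$ parameters and precision $C\log(QN)$ that is benign for $\M$ with slack $\tau$, over all objectives with $0\preceq\nabla^2\f\preceq\beta\I$.
\end{enumerate}
\end{theorem}

Let $\mathsf{par}(\M)$ be the infimum of $db$ over benign models, and let $\mathsf{nuc}(\M)$ be the infimum of $\max\{\text{size},\text{variance}\}$ over relaxations. The relaxation $L=\dil$ shows that $\mathsf{nuc}(\M)\le N+1$. Theorem~\ref{thm:main} therefore gives, for every $\M$,
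\[
c\cdot\mathsf{nuc}(\M)\ \le\ \mathsf{par}(\M)\ \le\ C\log^6(2N)\cdot\mathsf{nuc}(\M).
\]
It also shows that benign landscapes can be amplified. If some model handles least squares with slack $1$, then another handles all smooth convex objectives with any fixed slack, at a polylogarithmic cost.

\subsubsection{Overparametrized models}

A regularized model may have many more parameters than it uses. To cover this case, we measure how much information the model spends on fitting noise. Say that $\theta$ \emph{fits} $Z$ if $\theta$ is an $\epsilon$-SOSP of $\g_Z$ and $\g_Z(\theta)\le\g_Z(0)$. These are the conditions met by the output of a descent method started at zero.

For $h\ge1$, a model has \emph{effective dimension at most $h$} if, for every noise level $t\in(0,h^{-1/2}]$, there is a set $\Theta\subseteq\R^d$ with
\[
|\Theta|\le e^h\quad\text{and}\quad\PP\{\text{some }\theta\in\Theta\text{ fits }tW\}\ge\tfrac12 .
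\]
The level $h^{-1/2}$ is the noise left after averaging $h$ standard Gaussian observations. For instance, the condition holds if the regularizer is strong enough to return $\theta=0$ on such noise. It also holds whenever there are few parameters:

\begin{lemma}\label{lem:net}
A model with $d$ parameters and precision $b$ has effective dimension at most $10db$.
\end{lemma}

This lemma is proved in Appendix~\ref{app}. For effective dimension, the equivalence is tight up to one logarithm, and an ordinary matrix factorization attains it.

\begin{theorem}\label{thm:eff}
Let $\M$ be any nonempty subset of the unit ball of $\R^N$.
\begin{enumerate}
\item[(a)] If a model with $d$ parameters and effective dimension at most $h$ is benign for $\M$, then $\M$ has a relaxation of size at most $2d+18h$ and variance at most $1152h$.
\item[(b)] Conversely, let $L$ be a relaxation of $\M$ of size $D$, let $\tau\in(0,1]$, and set $\lambda=\epsilon=\tau/3$. The model
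\[
\phi(A,B)=L^*(AB^\top),\quad\rho(A,B)=\tfrac\lambda2\big(\norm{A}_2^2+\norm{B}_2^2\big),\quad A,B\in\R^{D\times(2D+1)},
\]
is benign for $\M$ with slack $\tau$ over all twice-differentiable convex objectives. Its effective dimension is at most $1+72\var(L)\log(2D)/\tau^2$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:eff}}

By Lemma~\ref{lem:net}, Theorem~\ref{thm:main}(a) follows from Theorem~\ref{thm:eff}(a). We prove the latter first, and then the two converses.

\subsubsection{Claim (a): a benign model yields a relaxation}

The data fitted by a fixed $\theta$ form a spectrahedron, that is, the solution set of a linear matrix inequality. The key step is that a spectrahedron with large Gaussian measure contains a large spectral norm ball, within a subspace of small codimension.

\begin{lemma}\label{lem:spec}
Let $\Pi:\R^N\to\Sym^D$ be affine, let $\Cs=\{Z:\Pi(Z)\succeq0\}$, and suppose $\PP\{W\in\Cs\}\ge e^{-a}$. Then there are a point $Z_0$, a subspace $F$, and a linear map $L_0:\R^N\to\Sym^D$ vanishing on $F$, such that
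\[
\norm{Z_0}_2^2\le2a,\qquad\dim F\le7a,\qquad\var(L_0)\le8,
\]
and $Z_0+V\in\Cs$ whenever $V\perp F$ and $\norm{L_0(V)}\le1$.
\end{lemma}

\begin{proof}
Let $Z_0=\E[W\mid W\in\Cs]$. By Jensen's inequality,
\[
e^{\norm{Z_0}_2^2}\le\E\big[e^{\inner{Z_0}{W}}\mid W\in\Cs\big]\le e^{a+\norm{Z_0}_2^2/2},
\]
so $\norm{Z_0}_2^2\le2a$.

\emph{Symmetrization.} For $z\in\R^N$, define
\[
\Cs_z=\{V:z+V\in\Cs,\ z-V\in\Cs\},\qquad q(z)=\PP\{W/\sqrt2\in\Cs_z\}.
\]
The function $q$ is a marginal of a log-concave function, so it is log-concave \citep{prekopa}. Let $W'$ be an independent copy of $W$, let $U=(W+W')/2$, and let $\mathcal E$ be the event that $W,W'\in\Cs$. The vector $(W-W')/2$ is independent of $U$ and distributed as $W/\sqrt2$. Hence $\PP(\mathcal E\mid U)=q(U)$.

The law of $U$ given $\mathcal E$ thus has density $q/\PP(\mathcal E)$ with respect to the law of $U$, and its mean is $Z_0$. By Jensen's inequality and the nonnegativity of relative entropy,
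\begin{equation}\label{eqn:sym}
\log q(Z_0)\ge\E[\log q(U)\mid\mathcal E]\ge\log\PP(\mathcal E)\ge-2a .
\end{equation}

\emph{Normalization.} Write $\Pi(Z_0+V)=P+L_1(V)$, where $P\succeq0$ and $L_1$ is linear. Then $\Cs_{Z_0}=\{V:-P\preceq L_1(V)\preceq P\}$. For $V$ in this set, $L_1(V)$ vanishes on $\ker P$, since the positive semidefinite matrices $P\pm L_1(V)$ sum to $2P$. By \eqref{eqn:sym}, the set spans $\R^N$, so $L_1(V)$ vanishes on $\ker P$ for every $V$. Using the pseudoinverse, set $L_2(V)=P^{-1/2}L_1(V)P^{-1/2}$. We obtain
\[
\Cs_{Z_0}=\{V:\norm{L_2(V)}\le1\}.
\]

\emph{Variance.} Let $\Xi$ have the law of $W$ conditioned on $W/\sqrt2\in\Cs_{Z_0}$. Let $(\sigma_i,w_i)$ be the eigenvalues and orthonormal eigenvectors of $\E\,\Xi\Xi^\top$. Let $F$ be the span of those $w_i$ with $\sigma_i<1/4$, and let $m=\dim F$. By Jensen's inequality and \eqref{eqn:sym},
\[
e^{-3m/8}\le\E e^{-\frac32\norm{\Proj_F\Xi}_2^2}\le e^{2a}\,\E e^{-\frac32\norm{\Proj_FW}_2^2}=e^{2a}2^{-m}.
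\]
This gives $m\le2a/(\log2-3/8)\le7a$. Finally, $\norm{L_2(\Xi)}\le\sqrt2$ always holds, so
\[
\sum_i\sigma_iL_2(w_i)^2=\E L_2(\Xi)^2\preceq2\I .
\]
Therefore $L_0=L_2\circ\Proj_{F^\perp}$ has variance at most $8$, and has the stated properties.
\end{proof}

Now consider a model of effective dimension at most $h$. A point $\theta$ fits $Z$ if and only if
\[
\diag\Big(\nabla^2\g_Z(\theta)+\epsilon\I,\ \ \dil(\nabla\g_Z(\theta))+\epsilon\I,\ \ \g_Z(0)-\g_Z(\theta)\Big)\succeq0 .
\]
This matrix has size $2d+2$. It is affine in $Z$, because $\g_Z-\frac12\norm{Z}_2^2$ is affine in $Z$.

Fix $t\in(0,h^{-1/2}]$. By the pigeonhole principle, a single $\theta_0\in\Theta$ fits $tW$ with probability at least $e^{-h}/2\ge e^{-2h}$. Apply Lemma~\ref{lem:spec} with $a=2h$, and rescale by $t$. We obtain $Z_0$, $F$, and a map $L_0$ of size $2d+2$ vanishing on $F$, such that
\begin{equation}\label{eqn:cell}
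\begin{gathered}
\norm{Z_0}_2\le2t\sqrt h,\qquad\dim F\le14h,\qquad\var(L_0)\le8/t^2,\\
\theta_0\text{ fits }Z_0+V\text{ whenever }V\perp F\text{ and }\norm{L_0(V)}\le1 .
\end{gathered}
\end{equation}

Suppose now that the model is benign, and take $t=h^{-1/2}$. Let $X_0=\phi(\theta_0)$ and $F'=F+\operatorname{span}(X_0)$. Fix $Y\in\M$. If $V\perp F'$ and $\norm{L_0(V)}\le1$, then $\f_{Z_0+V}(X_0)\le\f_{Z_0+V}(Y)+1$. Expanding the squares and using $\inner{V}{X_0}=0$ gives
\[
\inner{V}{Y}\le\tfrac12\norm{Y-Z_0}_2^2+1\le6 .
\]
By homogeneity, $\inner{V}{Y}\le6\norm{L_0(V)}$ for all $V\perp F'$. For arbitrary $V$, it follows that
\[
\inner{V}{Y}\le6\norm{L_0(\Proj_{F'^\perp}V)}+\norm{\Proj_{F'}V}_2\le\norm{L(V)},
\]
where
\[
L(V)=\diag\Big(12L_0(\Proj_{F'^\perp}V),\ 2\dil(\Proj_{F'}V)\Big)
\]
and $\Proj_{F'}V$ is written in an orthonormal basis of $F'$. By \eqref{eqn:dual}, $L$ is a relaxation of $\M$. Since $\dim F'\le15h$, its size is at most $2d+18h$, and its variance is at most $\max\{144\cdot8h,\,4\cdot15h\}=1152h$. \qed

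\subsubsection{Claim (b): a relaxation yields a benign model}

Both converses start from the same inequality. Write $G=\nabla\f(\phi(\theta))$ and $\gamma=\norm{L(G)}$. Convexity and \eqref{eqn:dual} give
\begin{equation}\label{eqn:gap}
\f(\phi(\theta))-\f(Y)\le\inner{G}{\phi(\theta)}+\gamma\quad\text{for all }Y\in\M .
\end{equation}
It suffices to show that the right-hand side is at most $\tau$ at every $\epsilon$-SOSP.

\begin{proof}[Proof of Theorem~\ref{thm:eff}(b)]
This is the usual argument for rank-deficient factorizations \citep{bm,journee,hlb}. Let $\theta=(A,B)$ be an $\epsilon$-SOSP. There are $2D+1$ columns, so some unit vector $w$ has $Aw=Bw=0$. For unit vectors $x,y$, the second derivative of $\g$ along $(xw^\top,yw^\top)$ is $2x^\top L(G)y+2\lambda$, and it is at least $-2\epsilon$. Hence $\gamma\le2\lambda$. Next,
\[
2\inner{G}{\phi(\theta)}+\lambda\norm{\theta}_2^2=\inner{\nabla\g(\theta)}{\theta}\le\lambda\norm{\theta}_2,
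\]
so $\inner{G}{\phi(\theta)}\le\lambda/8$. The right-hand side of \eqref{eqn:gap} is thus at most $3\lambda=\tau$.

Finally, $\theta=0$ fits $Z$ whenever $\norm{L(Z)}\le\lambda$. By \eqref{eqn:width} and Markov's inequality, this holds for $Z=tW$ with probability at least $1/2$ once $t^{-2}\ge8\var(L)\log(2D)/\lambda^2$.
\end{proof}

That model has order $D^2$ parameters. To reach nearly linear order, we keep a single rank-one factor $u$, which detects a direction of descent. The direction is copied to a binary register and split into pieces at different scales. A long piece must be used in many small portions, but it has a short description, and the two effects cancel.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Pad $L$ with zeros to size $D$. Then replace $L$ by $\diag(L,-L)$ and $D$ by $2D$. This preserves $\K_L$ and makes the spectrum of each $L(V)$ symmetric. A quantity is called \emph{polynomial} if it is at most $Q^C$. For vectors $u,w\in\R^D$, we have
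\begin{equation}\label{eqn:atom}
\norm{L^*(uw^\top)}_2^2=\sum_i(u^\top L(e_i)w)^2\le\var(L)\norm{u}_2^2\norm{w}_2^2\le D\norm{u}_2^2\norm{w}_2^2 .
\end{equation}
Set
\[
\mu=\frac1{2\beta D},\quad\eta=\frac{\tau^2}{1000},\quad\ell=\lceil\log_2\sqrt D\rceil+1,\quad\Omega=320\ell,\quad\lambda_m=\frac{2^m\tau}{80\ell}.
\]
Choose a positive integer $\bar m\le C\log Q$ such that $\bar\gamma=2^{\bar m-1}\tau$ and $\bar\Omega=(\bar m+1)\ell\Omega$ satisfy
\begin{equation}\label{eqn:large}
\mu\bar\gamma/25\ge1+2\bar\Omega .
\end{equation}

\paragraph{Step 1: encoding a direction.}
Let $R_0=\sqrt{2\bar\gamma}$. Choose a positive integer $\bar k\le C\log Q$ with $2^{1-\bar k}R_0\sqrt D\le\sqrt\tau/200$. Let $s_1,\dots,s_{n_0}$ list the functions
\[
u\mapsto\cos(2^ku_i/R_0),\qquad u\mapsto\sin(2^ku_i/R_0),\qquad1\le i\le D,\quad1\le k\le\bar k .
\]
Thus $n_0\le CD\log Q$. Say that $y\in\{0,1\}^{n_0}$ \emph{describes} $u$ if $\norm{u}_2\le R_0$ and $(2y_i-1)s_i(u)\ge-1/10$ for all $i$. We claim that
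\begin{equation}\label{eqn:register}
\text{if $y$ describes both $u$ and $u'$, then }\norm{u-u'}_2\le\sqrt\tau/200 .
\end{equation}
Fix a coordinate $i$ and let $\Delta_k=2^k(u_i-u_i')/R_0$, so that $|\Delta_0|\le2$. The two bits at scale $k$ confine an angle to an arc of length $\pi/2+2\arcsin(1/10)<2$. Hence $\Delta_k$ is within $2$ of a multiple of $2\pi$. If $|\Delta_{k-1}|\le2$, then $|\Delta_k|\le4<2\pi-2$, which forces $|\Delta_k|\le2$. Induction proves \eqref{eqn:register}.

For each $y$, choose a nonzero $u_y$ described by $y$, or an arbitrary nonzero vector if there is none. Define $a(y)=L^*(u_yu_y^\top)/\norm{u_y}_2^2$. The set $\mathcal A$ of these vectors lies in $\K_L$, and by \eqref{eqn:atom} in the ball of radius $\sqrt D$.

\paragraph{Step 2: splitting into scales.}
We use a standard chaining decomposition. Sudakov's inequality states that a set of Gaussian width $w$ has a $\zeta$-net of cardinality at most $\exp(Cw^2/\zeta^2)$ \citep[Section 7.4]{vershynin}. Let $\zeta_j=2^{-j}\sqrt D$. For $1\le j<\ell$, let $\pi_j$ map each point of $\mathcal A$ to a nearest point of such a $\zeta_j$-net of $\mathcal A$. Set $\pi_0(a)=0$ and $\pi_\ell(a)=a$.

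For $1\le j\le\ell$, the increments $\pi_j(a)-\pi_{j-1}(a)$ lie in $2\K_L$ and have norm at most $r_j:=2\zeta_{j-1}\in[1,2\sqrt D]$. By \eqref{eqn:width}, there are at most $\exp(CD\log(2D)/r_j^2)$ such increments when $j<\ell$. When $j=\ell$ there are at most $2^{n_0}$, and $r_\ell\le2$.

Label the increments at scale $j$ by binary strings, decoding unused strings as zero. This gives maps $\enc_j:\{0,1\}^{n_0}\to\{0,1\}^{n_j}$ and $\dec_j:\{0,1\}^{n_j}\to2\K_L$ with
\begin{equation}\label{eqn:chain}
a(y)=\sum_{j=1}^\ell\dec_j(\enc_j(y)),\qquad\norm{\dec_j(\cdot)}_2\le r_j,\qquad(n_j+1)r_j^2\le CD\log Q .
\end{equation}

\paragraph{Step 3: the model.}
For each pair $(m,j)$ with $0\le m\le\bar m$ and $1\le j\le\ell$, create a group of $k_j=\lceil2\beta\Omega r_j^2/\lambda_0\rceil$ \emph{slots}. A slot $\sigma$ in this group has a switch $o_\sigma\in\{0,1\}$ and a label $z_\sigma\in\{0,1\}^{n_j}$. Write $j(\sigma)=j$, $\lambda_\sigma=\lambda_m$, $\omega_\sigma=\Omega/k_j$ and $X_\sigma=\dec_j(z_\sigma)$. The weights $\omega_\sigma$ sum to $\Omega$ in each group and to $\bar\Omega$ overall. They also satisfy
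\begin{equation}\label{eqn:weight}
\beta\omega_\sigma\norm{X_\sigma}_2^2\le\lambda_\sigma/2 .
\end{equation}

A \emph{configuration} $x\in\{0,1\}^n$ consists of a register $y\in\{0,1\}^{n_0}$ and all the switches and labels. By \eqref{eqn:chain},
\[
n=n_0+(\bar m+1)\sum_jk_j(n_j+1)\le C\log Q\cdot\ell\cdot\frac{\beta\ell^2}{\tau}\cdot D\log Q\le CQ\log^5Q .
\]
Define the output and the cost of a configuration by
\begin{align*}
X(x)&=\sum_\sigma o_\sigma\omega_\sigma X_\sigma,\\
\Psi(x,u)&=\sum_\sigma o_\sigma\omega_\sigma\lambda_\sigma-\nu_1\sum_i(2y_i-1)s_i(u)+\nu_2\sum_\sigma\norm{z_\sigma-\enc_{j(\sigma)}(y)}_1 .
\end{align*}

The parameter vector is $\theta=(u,\alpha)\in\R^D\times\R^n$. Let $p_i=\sin^2\alpha_i$, let $x$ have independent Bernoulli$(p_i)$ coordinates, and put $\bar X=\E X(x)$. The model is
\begin{align*}
\phi(\theta)&=\bar X+\mu L^*(uu^\top),\\
\rho(\theta)&=\frac\mu2\norm{u}_2^4+\E\Big[\beta\norm{X(x)-\bar X}_2^2+\Psi(x,u)\Big]+\nu_3\sum_ip_i(1-p_i).
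\end{align*}
We choose $\nu_1,\nu_2,\nu_3,\epsilon$ in this order, each a sufficiently large constant power of $1/Q$. In particular, we require
\begin{equation}\label{eqn:nu}
n\nu_2\le\nu_1/10,\qquad2\nu_3<\nu_2,\qquad2\nu_3\le\min_\sigma\omega_\sigma\lambda_0/4 .
\end{equation}

The functions $X$ and $\Psi$, and the first three derivatives of $\Psi$ in $u$, are polynomially bounded. Differentiating an expectation in $p_i$ gives a difference of two conditional expectations. Moreover $\g_Z$ is periodic in $\alpha$ and is at least $\frac\mu2\norm{u}_2^4-Q^C$, while $\g_Z(0)\le\frac12\norm{Z}_2^2+Q^C$. It follows that the model has precision $C\log(QN)$.

From now on, fix $\f$ with $0\preceq\nabla^2\f\preceq\beta\I$, and an $\epsilon$-SOSP $\theta$.

\paragraph{Step 4: stationarity in $u$.}
Apart from the $\nu_1$ term, the gradient of $\g$ in $u$ is $2\mu(L(G)u+\norm{u}_2^2u)$. Let $w$ be a unit vector with $w^\top L(G)w=-\gamma$. By \eqref{eqn:atom}, and again apart from the $\nu_1$ term, the second derivative along $w$ is at most
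\[
-2\mu\gamma+4\beta\mu^2D\norm{u}_2^2+6\mu\norm{u}_2^2=2\mu(4\norm{u}_2^2-\gamma).
\]
With $\nu_1$ and $\epsilon$ small enough, we conclude that
\[
\big\|L(G)u+\norm{u}_2^2u\big\|_2\le\eta,\qquad\gamma\le4\norm{u}_2^2+\eta .
\]
The first inequality implies
\begin{equation}\label{eqn:sensor0}
\inner{G}{\mu L^*(uu^\top)}\le\mu(\eta\norm{u}_2-\norm{u}_2^4)\le\eta .
\end{equation}
If $\gamma\ge\tau/2$, then $\norm{u}_2^2\ge0.24\gamma$ and $\eta/\norm{u}_2\le\gamma/100$. In that case, $\hat u=u/\norm{u}_2$ satisfies
\begin{equation}\label{eqn:sensor}
\gamma/5\le\norm{u}_2^2\le2\gamma,\qquad\hat u^\top L(G)\hat u\le-\gamma/5 .
\end{equation}

Every configuration has $|\inner{G}{X(x)}|\le2\bar\Omega\gamma$. If $\gamma>\bar\gamma$, then \eqref{eqn:large} and \eqref{eqn:sensor} give
\[
\inner{G}{\phi(\theta)}\le2\bar\Omega\gamma-\mu\gamma^2/25\le-\gamma,
\]
and we are done by \eqref{eqn:gap}. We may therefore assume $\gamma\le\bar\gamma$.

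\paragraph{Step 5: stationarity in $\alpha$.}
View $\g$ as a function of $p$, and denote its first and second partial derivatives in $p_i$ by $\g_i$ and $\g_{ii}$. The expectation of any fixed function of $x$ is affine in $p_i$. The variance term in $\rho$ equals $\beta\E\norm{X(x)}_2^2-\beta\norm{\bar X}_2^2$. Since $\nabla^2\f\preceq\beta\I$, it follows that $\g_{ii}\le-2\nu_3$. We also have
\[
\g_i=\E\big[\Phi(x^{i\to1})-\Phi(x^{i\to0})\big]+\nu_3(1-2p_i),
\]
where $x^{i\to1}$ and $x^{i\to0}$ denote $x$ with its $i$th bit set to $1$ and $0$, and
\[
\Phi(x)=\inner{G}{X(x)}+\beta\norm{X(x)-\bar X}_2^2+\Psi(x,u).
\]
By the chain rule, the $\epsilon$-SOSP conditions in the coordinate $\alpha_i$ imply
\[
|\sin(2\alpha_i)\,\g_i|\le\epsilon,\qquad2\cos(2\alpha_i)\,\g_i-2\nu_3\sin^2(2\alpha_i)\ge-\epsilon .
\]
Multiplying the second inequality by $|\sin2\alpha_i|$ yields $2\nu_3|\sin2\alpha_i|^3\le3\epsilon$. Since $\min\{p_i,1-p_i\}\le\sin^22\alpha_i$, there is a configuration $x^\circ$ with
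\[
\PP\{x\ne x^\circ\}\le n\big(3\epsilon/(2\nu_3)\big)^{2/3}.
\]
For small $\epsilon$, the number $\cos2\alpha_i=1-2p_i$ has the sign of $1-2x_i^\circ$ and magnitude at least $1/2$. Hence $(1-2x_i^\circ)\g_i\ge-\epsilon$.

Because $\gamma\le\bar\gamma$, both $\Phi$ and $X$ are polynomially bounded. Replacing $x$ by $x^\circ$ and $\bar X$ by $X(x^\circ)$ in the formula for $\g_i$ therefore causes an error of at most $Q^C\PP\{x\ne x^\circ\}$. Take $\epsilon$ small enough. Then every $x'$ that differs from $x^\circ$ in one bit satisfies
\begin{equation}\label{eqn:flip}
\inner{G}{X(x')-X(x^\circ)}+\beta\norm{X(x')-X(x^\circ)}_2^2+\Psi(x',u)-\Psi(x^\circ,u)\ge-2\nu_3 .
\end{equation}
In the same way, $|\inner{G}{\bar X-X(x^\circ)}|\le\eta$. Together with \eqref{eqn:sensor0}, this gives
\begin{equation}\label{eqn:round}
\inner{G}{\phi(\theta)}\le\inner{G}{X(x^\circ)}+2\eta .
\end{equation}

\paragraph{Step 6: conclusion.}
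Let $y,o_\sigma,z_\sigma$ now denote the bits of $x^\circ$. We apply \eqref{eqn:flip} to each type of bit, using \eqref{eqn:nu}.
\begin{enumerate}
\item[(i)] Flipping $y_i$ leaves $X$ unchanged, and increases $\Psi$ by at most $2\nu_1(2y_i-1)s_i(u)+n\nu_2$. Hence $(2y_i-1)s_i(u)\ge-1/10$.
\item[(ii)] If $o_\sigma=0$, correcting a wrong bit of $z_\sigma$ leaves $X$ unchanged and lowers $\Psi$ by $\nu_2$. Hence $z_\sigma=\enc_{j(\sigma)}(y)$.
\item[(iii)] Flipping $o_\sigma$ and using \eqref{eqn:weight} shows that $\inner{G}{X_\sigma}\ge-2\lambda_\sigma$ if $o_\sigma=0$, and $\inner{G}{X_\sigma}\le-\lambda_\sigma/4$ if $o_\sigma=1$.
\end{enumerate}
By (iii), every slot contributes a nonpositive amount to $\inner{G}{X(x^\circ)}$. If $\gamma<\tau/2$, then \eqref{eqn:round} bounds the right-hand side of \eqref{eqn:gap} by $2\eta+\tau/2\le\tau$.

It remains to treat $\tau/2\le\gamma\le\bar\gamma$. By (i) and \eqref{eqn:sensor}, $y$ describes $u$, and $\norm{u}_2^2\ge\tau/10$. By \eqref{eqn:register}, the unit vectors $\hat u$ and $u_y/\norm{u_y}_2$ are at distance at most $2\norm{u-u_y}_2/\norm{u}_2\le1/20$. Therefore
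\[
\inner{G}{a(y)}\le-\gamma/5+2\gamma/20=-\gamma/10 .
\]
Choose $m\in\{0,\dots,\bar m\}$ with $\lambda_m\le\gamma/(40\ell)<2\lambda_m$. By \eqref{eqn:chain}, some scale $j$ has
\[
\inner{G}{\dec_j(\enc_j(y))}\le-\gamma/(10\ell)\le-4\lambda_m .
\]
By (ii) and (iii), every slot in group $(m,j)$ must have $o_\sigma=1$. Using (iii) once more,
\[
\inner{G}{X(x^\circ)}\le-\Omega\lambda_m/4\le-\gamma .
\]
By \eqref{eqn:round}, the right-hand side of \eqref{eqn:gap} is at most $2\eta\le\tau$.
\end{proof}

\subsection{Comparison to related work: lifts and hidden convexity}

The closest earlier work is that of Levin, Kileel and Boumal \citep{lkb}. They characterize when a given parametrization maps SOSPs to stationary points of the original problem. They recover the positive result of \citep{hlb} for matrices, and show that the CP, Tucker and tensor train parametrizations lack this property. Boumal, Criscitiello and Rebjock \citep{bcr} give a structure theorem for a single smooth function satisfying a global Polyak--\L{}ojasiewicz inequality. In a different setting, Hopkins et al.\ \citep{hopkins} reduce sum-of-squares algorithms for planted problems to spectral methods whose entries are low-degree polynomials of the data.

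Our results differ from these in three ways:
\begin{itemize}
\item We optimize over all parametrizations and regularizers, and the image of $\phi$ may be much larger than $\M$.
\item We obtain a single convex set, defined by a \emph{linear} matrix-valued map, that works for all data.
\item The equivalence is quantitative in both directions.
\end{itemize}
The proofs draw on classical tools. Selecting a large cell from a small cover is familiar from communication complexity. Symmetrizing a convex body about its barycenter follows an idea of Milman and Pajor \citep{mp}. Chaining and multilinear extensions are also standard.

\section{Recovery guarantees}\label{sec:rec}

\subsection{Existing results}

For low-rank matrices, two kinds of global landscape guarantee are known.
\begin{itemize}
\item Arbitrary gradient $\Rightarrow$ restricted optimality. SOSPs of a sufficiently wide factorization compete with every matrix of the target rank \citep[Theorem 3]{hlb}.
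\item Near-isometry and vanishing gradient $\Rightarrow$ global optimality. SOSPs recover the low-rank minimizer \citep{bns,gjz,hlb}. McRae and Zhang \citep{mz} give the sharp condition number threshold, and ask how the statistical power of such methods compares with that of convex programming.
\end{itemize}
The corresponding guarantees for the nuclear norm were proved by separate arguments \citep{rfp,crpw}. We now show that either kind of landscape guarantee, for any model, implies a guarantee for a convex program.

\subsection{Results under restricted optimality}

\begin{corollary}\label{cor:sensing}
Suppose a model with $d$ parameters and effective dimension at most $h$ is benign for $\M$. Let $L$ be the relaxation from Theorem~\ref{thm:eff}(a), and let $\Gamma\in\R^{m\times N}$ have independent standard Gaussian entries. For $Y\in\M$, let $\widehat Y=L^*(\widehat S)$, where $\widehat S$ solves
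\[
\min\big\{\norm{S}_*:\Gamma L^*(S)=\Gamma Y\big\}.
\]
Then
\[
\E\sup_{Y\in\M}\norm{\widehat Y-Y}_2\le C\sqrt{\frac{h\log(d+h)}m}.
\]
\end{corollary}

\begin{proof}
Since $Y\in\K_L$, we have $\norm{\widehat S}_*\le1$, so $\widehat Y-Y\in2\K_L\cap\ker\Gamma$. For a bounded set of Gaussian width $w$, the expected diameter of its intersection with $\ker\Gamma$ is at most $Cw/\sqrt m$ \citep[Theorem 9.4.2]{vershynin}. Now apply \eqref{eqn:width}.
\end{proof}

By Lemma~\ref{lem:net}, we may take $h=10db$. The convex program then needs, up to logarithmic factors, no more measurements than the nonconvex model has parameters.

\subsection{Results under a vanishing gradient}

Many landscape theorems concern only noiseless problems. The next result needs only noiseless quadratic objectives, and only a crude estimate of their minimizer. The condition number may be any $\kappa>1$.

\begin{theorem}\label{thm:vanish}
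Let $\M$ consist of unit vectors, let $\kappa>1$, and set $\delta=\frac{\kappa-1}{\kappa+1}$. Consider a model with $d$ parameters, effective dimension at most $h$, $\phi(0)=0$ and $\rho\ge\rho(0)$. Suppose that for every objective
\[
\f(X)=\tfrac12\inner{X-Y}{H(X-Y)},\qquad Y\in\M,\quad\I\preceq H\preceq\kappa\I,
\]
every $\epsilon$-SOSP satisfies $\norm{\phi(\theta)-Y}_2\le1/2$. Then for each $\eta\in(0,\delta)$, there is a linear map $L$ of size at most $2d+18h$ and variance at most $C\kappa^2h/\eta^2$ such that
\[
\norm{L(Y)}\ge1\quad\text{and}\quad\operatorname{dist}(Y,\K_L)\le\sqrt{1-(\delta-\eta)^2}\qquad\text{for all }Y\in\M .
\]
\end{theorem}

Thus every signal is well correlated with a point of $\K_L$. For large $\kappa$, the choice $\eta=1/\kappa$ gives distance $O(\kappa^{-1/2})$.

\begin{proof}
Apply \eqref{eqn:cell} with $t=\eta/(20\sqrt h)$, so that $\norm{Z_0}_2\le\eta/10$. Let $X_0=\phi(\theta_0)$. Since $\theta_0$ fits $Z_0$, the assumptions on $\phi(0)$ and $\rho$ give $\f_{Z_0}(X_0)\le\f_{Z_0}(0)$. Hence $\norm{X_0-Z_0}_2\le\eta/10$ and $\norm{X_0}_2\le\eta/5$.

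Fix $Y\in\M$ and let $a=(1+\kappa)/2$. We claim that
\begin{equation}\label{eqn:nofit}
\theta_0\text{ does not fit }Z_0+aV\text{ if }\norm{V-Y}_2\le\delta-\eta/2 .
\end{equation}
For such $V$, put $E=Y-X_0$ and $E'=V-E-(X_0-Z_0)/a$. Then
\[
\norm{E'}_2\le\delta-\eta/2+\eta/5+\eta/10=\delta-\eta/5\le\delta\norm{E}_2 .
\]
A scaled reflection gives a symmetric matrix $\Delta$ with $\Delta E=E'$ and $\norm{\Delta}\le\delta$. The matrix $H=a(\I+\Delta)$ satisfies $\I\preceq H\preceq\kappa\I$, and the corresponding objective has
\[
\nabla\f(X_0)=-HE=X_0-Z_0-aV=\nabla\f_{Z_0+aV}(X_0).
\]
So at $\theta_0$, the functions $\g$ and $\g_{Z_0+aV}$ have the same gradient. Since $H\succeq\I$, the Hessian of the first dominates that of the second. If $\theta_0$ fitted $Z_0+aV$, it would be an $\epsilon$-SOSP of $\g$ with $\norm{X_0-Y}_2\ge4/5$. This proves \eqref{eqn:nofit}.

Define $L(V)=\diag\big(aL_0(V),\frac2\eta\dil(\Proj_FV)\big)$, using coordinates on $F$. It has the stated size and variance. Suppose that $\norm{V-Y}_2\le\delta-\eta$ and $\norm{L(V)}\le1$. Then $V'=\Proj_{F^\perp}V$ is within $\delta-\eta/2$ of $Y$, and $\norm{L_0(aV')}\le1$. This contradicts \eqref{eqn:cell} and \eqref{eqn:nofit}.

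Hence $\norm{L(V)}>1$ on the ball of radius $\delta-\eta$ about $Y$. By the minimax theorem, some $X\in\K_L$ satisfies
\[
\inner{X}{Y}-(\delta-\eta)\norm{X}_2\ge1 .
\]
In particular $\norm{X}_2\ge1$, so the projection of $Y$ to the line through $X$ lies between $0$ and $X$. This projection belongs to $\K_L$, and is within $\sqrt{1-(\delta-\eta)^2}$ of $Y$.
\end{proof}

\section{Applications}\label{sec:appl}

The equivalence reduces a question about all nonconvex models to a question about linear maps, which matrix concentration can answer. Fix integers $k\ge1$, $n\ge2$, $1\le s\le n$ and $1\le r\le n^k$. Let $\M_{k,n,s,r}\subseteq(\R^n)^{\otimes k}$ consist of the tensors
\[
Y=\sum_{a=1}^rx_a^{(1)}\otimes\dots\otimes x_a^{(k)},\qquad\norm{Y}_2\le1,
\]
in which every factor has at most $s$ nonzero entries. Define
\[
h_0=s^{\,k\bmod2}\cdot\min\{s^2,n\}^{\lfloor k/2\rfloor},\qquad h_\star=\min\{n^k,\,rh_0\}.
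\]

\begin{theorem}\label{thm:tensor}
If a model with $d$ parameters and effective dimension at most $h$ is benign for $\M_{k,n,s,r}$, then
\[
h\ge\frac{c_k\,h_\star}{\log^{2k+2}(dn)},
\]
where $c_k>0$ depends only on $k$. The same bound holds, with a constant depending also on $\kappa$, if the hypotheses of Theorem~\ref{thm:vanish} hold for the unit vectors of $\M_{k,n,s,r}$. Conversely, some benign model has at most $Cn^{2k}$ parameters and effective dimension at most $Ckh_\star\log n$.
\end{theorem}

The lower bound rests on the following lemma, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:tensor}
If $L$ has size $D$, and $\norm{L(Y)}\ge1$ for every unit vector $Y\in\M_{k,n,s,r}$, then $\var(L)\ge c_kh_\star/\log^{2k+2}(3Dn^k)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
For the lower bounds, we may assume $h\le n^k$. Every relaxation satisfies the hypothesis of Lemma~\ref{lem:tensor}, by \eqref{eqn:dual} with $V=Y$. Apply the lemma to the map from Theorem~\ref{thm:eff}(a), or to the map from Theorem~\ref{thm:vanish} with $\eta=\delta/2$.

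For the converse, take $j=k$ if $s^2\le n$, and $j=k\bmod2$ otherwise. Fix the first $j$ indices of a tensor, and unfold the remaining ones into a square matrix of side $n^{(k-j)/2}$. Arrange these $n^j$ matrices along a block diagonal. This defines a linear isometry $\iota$, which maps each $Y\in\M_{k,n,s,r}$ to a matrix of rank at most $rs^j$. Hence $\inner{V}{Y}\le\sqrt{rs^j}\norm{\iota(V)}$, and $L=\sqrt{rs^j}\dil\circ\,\iota$ is a relaxation. Its variance is $rs^jn^{(k-j)/2}=rh_0$.

Applying $\dil$ to the vectorized tensor gives another relaxation, of variance $n^k$. Both have size at most $2n^k$. Apply Theorem~\ref{thm:eff}(b) to the better one.
\end{proof}

In the two examples below, we take $d$ polynomial in $n$ and suppress logarithmic factors.

\subsection{Sparse rank-one matrices}

For $k=2$ and $r=1$, the signals are the matrices $xy^\top$ with $s$-sparse factors, as in the asymmetric form of sparse PCA. They have about $2s$ degrees of freedom. However, the smallest effective dimension of a benign model is $\min\{s^2,n\}$.

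The same barrier is known for combinations of the $\ell_1$ and nuclear norms \citep{oymak}. For sparse PCA, related barriers hold for sum-of-squares algorithms \citep{hopkins} and, under the planted clique conjecture, for polynomial-time tests \citep{br}. Theorem~\ref{thm:tensor} establishes it unconditionally for every benign landscape of the form \eqref{eqn:g}.

\subsection{Low-rank tensors}

For $s=n$ and $r\le n^{\lfloor k/2\rfloor}$, we have $h_\star=rn^{\lceil k/2\rceil}$, although the signals have at most $krn$ degrees of freedom. The most nearly square unfolding, used for convex recovery by Mu et al.\ \citep{mu}, has variance $h_\star$ and size at most $2h_\star$. By Theorem~\ref{thm:main}(b) and Lemma~\ref{lem:net}, $h_\star$ is also the optimal number of parameters at logarithmic precision.

For odd $k$, the ceiling matters. A rank-one tensor of order three can be recovered in polynomial time from about $n^{3/2}$ Gaussian measurements \citep{lz}. Yet every benign model has effective dimension at least $n^2$. A landscape that is benign uniformly over objectives can therefore cost polynomially more than efficient recovery on random instances.

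\section{Discussion}

The spectral norm bound behind the theorem of \citep{hlb} is a general feature of benign landscapes. Every benign model contains a linear spectral certificate, and every such certificate can be turned back into a benign model of nearly the same complexity. In terms of effective dimension, no architecture improves on matrix factorization with weight decay by more than a logarithmic factor.

These results have limits. They concern objectives of the form \eqref{eqn:g}, and guarantees that hold uniformly over a class of objectives. They do not address a special initialization or a typical random instance. They require approximate SOSPs to be good, which is stronger than the absence of spurious local minima; the weaker property can coexist with computational hardness \citep{furman}. The model in Theorem~\ref{thm:main}(b) uses large lookup tables, and we do not claim that it can be evaluated efficiently. The model in Theorem~\ref{thm:eff}(b) can be, given $L$.

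It remains open whether the parameter count of Theorem~\ref{thm:main}(b) can always be attained by an efficiently computable model. It would also be useful to know which further assumptions upgrade Corollary~\ref{cor:sensing} to exact recovery.

\appendix

\section{Additional proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Let $B=e^b$. Let $\Theta$ consist of the origin and a $(4B^6)^{-1}$-net of the ball of radius $R$. The volume bound gives
\[
|\Theta|\le1+(1+8B^7)^d\le e^{10db}.
\]
Fix $Z$ with $\norm{Z}_2\le2\sqrt N$, and let $\theta$ minimize $\g_Z$ over $\Theta$. Then $\g_Z(\theta)\le\g_Z(0)$, and $\g_Z(\theta)$ exceeds the global minimum by at most $1/(4B^5)$.

If $\norm{\nabla\g_Z(\theta)}_2>1/B$, a step of length $B^{-2}$ against the gradient lowers $\g_Z$ by at least $1/(2B^3)$. If the Hessian has an eigenvalue below $-1/B$, take a step of length $B^{-2}$ along its eigenvector, with the sign that makes the linear term nonpositive. This lowers $\g_Z$ by at least
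\[
\frac1{2B^5}-\frac1{6B^5}=\frac1{3B^5}.
\]
Both cases are impossible. Since $\epsilon\ge1/B$, the point $\theta$ fits $Z$. Finally, for $t\le1$, Markov's inequality gives $\norm{tW}_2\le2\sqrt N$ with probability at least $3/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
We iterate a matrix moment inequality over the modes of the tensor. This technique goes back to \citep{hp}; see \citep{blnv} for a general treatment.

Let $p=2\log(3Dn^k)$. For a random matrix $S$, write $\norm{S}_{(p)}=(\E\norm{S}^p)^{1/p}$. We use the matrix Rosenthal inequality \citep[Theorem A.1]{cgt}, applied to dilations. It states that independent, symmetrically distributed random matrices $S_a$, with at most $Dn^k$ rows and columns, satisfy
\begin{equation}\label{eqn:ros}
\Big\|\sum_aS_a\Big\|_{(p)}\le Cp\bigg(\Big\|\sum_a\E S_a^\top S_a\Big\|^{1/2}+\Big\|\sum_a\E S_aS_a^\top\Big\|^{1/2}+\Big(\E\max_a\norm{S_a}^p\Big)^{1/p}\bigg).
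\end{equation}

Let $x=s^{-1/2}\sum_{a=1}^s\xi_ae_{i_a}$, with independent uniform signs $\xi_a$ and indices $i_a\in[n]$. This vector is $s$-sparse, and $\E xx^\top=\I/n$. For fixed matrices $B_1,\dots,B_n$, inequality \eqref{eqn:ros} gives
\begin{equation}\label{eqn:onestep}
\Big\|\sum_ix_iB_i\Big\|_{(p)}\le Cp\left(\frac{\norm{\operatorname{col}(B_i)}}{\sqrt n}+\frac{\norm{\operatorname{row}(B_i)}}{\sqrt n}+\frac{\norm{\diag(B_i)}}{\sqrt s}\right).
\end{equation}
Here the matrices $B_i$ are stacked vertically, horizontally and diagonally, respectively.

Let $T=x^{(1)}\otimes\dots\otimes x^{(k)}$, with independent copies of $x$. Write $A_{i_1\dots i_k}=L(e_{i_1}\otimes\dots\otimes e_{i_k})$. Apply \eqref{eqn:onestep} to $L(T)$ in the variable $x^{(1)}$, conditionally on the other factors. Each of the three stacked matrices is multilinear in the remaining factors, so we can repeat the argument. After $k$ steps,
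\[
\norm{L(T)}_{(p)}\le(Cp)^k\sum_{I_1\sqcup I_2\sqcup I_3=[k]}n^{-(|I_1|+|I_2|)/2}s^{-|I_3|/2}\norm{A^{I_1,I_2,I_3}} .
\]
The matrix $A^{I_1,I_2,I_3}$ has one diagonal block for each value of the indices in $I_3$. Within that block, the matrices $A_{i_1\dots i_k}$ form an array whose rows are indexed by the indices in $I_1$, and whose columns are indexed by those in $I_2$.

Each row or column of this array has norm at most $\norm{\sum A_{i_1\dots i_k}^2}^{1/2}=\sqrt{\var(L)}$. Therefore
\[
\norm{A^{I_1,I_2,I_3}}^2\le n^{\min\{|I_1|,|I_2|\}}\var(L),
\]
and a term of the sum with $|I_3|=j$ is at most $\big(\var(L)/(s^jn^{\lceil(k-j)/2\rceil})\big)^{1/2}$.

The minimum of $s^jn^{\lceil(k-j)/2\rceil}$ over $0\le j\le k$ equals $h_0$. Indeed, if $k-j$ is odd, increasing $j$ by one multiplies the expression by $s/n\le1$. Among the remaining values of $j$ the expression is geometric, so it is smallest at $j=k$ or $j=k\bmod2$. We conclude that
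\[
\norm{L(T)}_{(p)}\le(Cp)^k\sqrt{\var(L)/h_0}.
\]

Finally, let $Y=r^{-1/2}\sum_{a=1}^rT_a$, with independent copies $T_a$ of $T$. The covariance of $T$ is $\I/n^k$, so $\E\norm{Y}_2^2=1$ and $\norm{\E L(T)^2}=\var(L)/n^k$. The hypothesis gives $\norm{L(Y)}\ge\norm{Y}_2$ by homogeneity. Applying \eqref{eqn:ros} once more, and using $r^{1/p}\le e$, we obtain
\[
1\le\norm{L(Y)}_{(p)}\le Cp\left(\sqrt{\frac{\var(L)}{n^k}}+\frac{r^{1/p}}{\sqrt r}\norm{L(T)}_{(p)}\right)\le(Cp)^{k+1}\sqrt{\frac{\var(L)}{h_\star}} .
\]
Squaring and rearranging proves the lemma.
\end{proof}

\end{document}
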